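# Intractable Deceit: Second-Best Welfare Cannot Be Approximated for Myopic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that learns from its users can induce them to explore by choosing what to tell them. In the myopic multi-armed bandit problem, the welfare-maximizing incentive-compatible mechanism is known for two arms and for a few special families of distributions. Finding it for $m$ general arms has been an open problem. We show that its welfare is NP-hard to approximate within a factor $m^{1-\delta}$, for every $\delta>0$, even when the arms are independent and each takes at most three values. The exponent is optimal, because revealing no information is an $m$-approximation. Without incentive constraints the problem has a constant-factor approximation. We also rule out fully polynomial approximation schemes for discounted welfare and for total regret over an unlimited horizon.

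**Keywords:** Algorithmic Mechanism Design · Information Design · Multi-Armed Bandits · Hardness of Approximation

## 1 Introduction

A restaurant guide knows only what its readers have reported. Each reader wants a good meal tonight, while future readers would benefit if she tried somewhere new. The guide cannot order her to experiment, but it knows more than she does. If its recommendations are good on average, it can place a few experiments among them and still be followed.

The *myopic multi-armed bandit problem* (MMAB) is the basic model of this situation. Each arm has a fixed reward, drawn once from a known distribution. Agents arrive one at a time, and a principal recommends an arm to each of them. Every recommendation must be in the interest of the agent who receives it.

Maran, McMahan and Sauerberg [12] distinguish the *first-best* mechanism, which may ignore incentives, from the *second-best* mechanism, which is optimal subject to them. They give a mechanism whose loss against the second-best does not grow with the number of agents, and conditions under which the two benchmarks coincide. Their bound on the loss depends on the distributions and can be enormous, and their precomputation is exponential in the number of arms. This leaves the designer's main question open: given the distributions and the number of agents, can she efficiently find a mechanism that is close to second-best?

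We show that in the worst case she can do almost nothing better than recommend the same arm to everyone.

### 1.1 Past Work

Kremer, Mansour and Perry [8] introduced the model and found the optimal policy for two arms. Cohen and Mansour [2] took up the problem of finding it for any number of arms. They solved the case where the first arm is supported on $\{-1,0,1\}$ or $[-1,1]$ and the others on $\{-1,1\}$, and left general supports open. Mansour et al. [11] obtain constant regret for arbitrary finite priors, in time polynomial in the number of joint states. For independent arms that number is exponential in $m$.

For stochastic rewards, Mansour et al. [10] obtain optimal regret rates up to prior-dependent factors. Sellke and Slivkins [14] give upper and lower bounds on the time needed to try every arm. Recent work relaxes the assumptions on what agents know and believe [1, 13]. We know of no earlier hardness result for the second-best mechanism in MMAB.

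Without incentives, the Gittins index solves the discounted problem exactly [6], and Guha and Munagala [7] give a $(2+\delta)$-approximation for a finite horizon.

Hardness results are known elsewhere in information design. Dughmi and Xu [3] show that the exact value of one-shot persuasion with independent actions is #P-hard to compute. Gan et al. [5] show that persuading a far-sighted agent in a Markov decision process is hard to approximate, while their problem is tractable for a myopic agent. In both models the two parties have different payoffs. In MMAB the principal maximizes the agents' own rewards.

### 1.2 Our Contributions

Our main result, Theorem 1, is that the second-best welfare with $m$ arms and $T$ agents is NP-hard to approximate within $(m+T)^{1-\delta}$. The no-information mechanism achieves the ratio $\min\{m,T\}$, so the exponent is optimal in both parameters. The lower bound also applies to mechanisms that compute their recommendations online and never evaluate their own welfare.

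Three values per arm suffice. Thus, unless P = NP, the solution of [2] has no efficient extension to general three-point distributions, even an approximate one. Section 5 treats discounted welfare and total regret over an unlimited horizon.

The difficulty is that an instance is only a list of independent distributions on the real line, with no visible combinatorial structure. Our main idea is that the incentive constraints supply this structure. They turn the task of reaching one arm with maximum probability into a scheduling problem.

We borrow four standard devices:

- hiding exploration among exploitation [8, 10];
- discarding observations on purpose [12];
- geometric growth of the probability of exploration [2, 14];
- many arms that each have a small chance of a large reward [4].

## 2 Preliminaries

There are $m$ arms with independent nonnegative rewards $R_1,\dots,R_m$ and means $\mu_1\ge\dots\ge\mu_m$. Every pull of arm $i$ yields the same value $R_i$. The distributions have finite support and are given as lists of rationals in binary.

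In round $t$ a *policy* recommends an arm $a^t$, based on the rewards seen so far and on private randomness. It is *Bayesian incentive-compatible* (BIC) if

$$\mathbb E\big[(R_k-R_i)\,\mathbf 1\{a^t=k\}\big]\ge0\qquad\text{for all }t,k,i. \tag{1}$$

We call (1) the constraint for $k$ *against* $i$. Richer messages give the principal no extra power [8]. The *welfare* of a policy is $\sum_{t\le T}\mathbb E[R_{a^t}]$, and the *second-best welfare* is its supremum over BIC policies.

Summing (1) over $k$ with $i=1$ shows that a BIC policy has expected reward at least $\mu_1$ in every round.

**Observation 1.** *Always recommending arm 1 is BIC and is a $\min\{m,T\}$-approximation.*

*Proof.* This policy satisfies (1) and has welfare $T\mu_1$. Under any policy, the reward in a round is at most $\sum_iR_i\mathbf 1\{i\text{ is ever pulled}\}$. Whether $i$ is ever pulled is independent of $R_i$, and at most $\min\{m,T\}$ arms are pulled. So this sum has mean at most $\min\{m,T\}\mu_1$. ∎

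### 2.1 Policies

Let $Y_i^t=R_i$ if arm $i$ was pulled before round $t$, and $Y_i^t=\mu_i$ otherwise. This is the principal's posterior mean for arm $i$, so (1) is equivalent to

$$\mathbb E\big[(Y^t_k-Y^t_i)\,\mathbf 1\{a^t=k\}\big]\ge0. \tag{2}$$

We say that an arm has been *found* with a value if it has been pulled and has that value.

**Observation 2.** *Let $S$ be a set of arms, and fix for each $i\in S$ a value of probability $\pi_i$. Let $U$ be an event on which some arm of $S$ is pulled, and which is determined at the moment the first such pull is recommended. The probability that $U$ holds and every arm of $S$ is found with its fixed value is at most $\Pr[U]\prod_{i\in S}\pi_i$.*

*Proof.* At that moment the arms of $S$ still have their prior joint distribution. ∎

The policies that we construct have the following form.

**Definition 1.** *A scripted policy keeps a record of its random choices and of the results of its scheduled pulls. In each round, the record determines at most one scheduled arm, which is recommended. If no arm is scheduled, the policy recommends an arm of largest conditional mean given the record, and does not record the result.*

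Given the record, unrecorded arms have their prior distribution. Unscheduled recommendations contribute nonnegatively to every constraint. Hence a scripted policy is BIC whenever

$$\mathbb E\big[(R_k-R_i)\,\mathbf 1\{k\text{ is scheduled in round }t\}\big]\ge0\qquad\text{for all }t,k,i. \tag{3}$$

## 3 Reduction

We reduce from the following problem. A *formula* consists of variables $1,\dots,n$ and clauses $C_1,\dots,C_M$, each a set of four variables. A *solution* is a set $X\subseteq[n]$ with $|X\cap C_b|=2$ for every $b$. The complement of a solution is also a solution.

Deciding whether a solution exists is NP-complete. Indeed, it is NP-complete to decide whether a 3-uniform hypergraph has a vertex set that meets every edge in one or two vertices [9]. Adding a new variable to each edge gives an equivalent formula.

### 3.1 Intuition

Most of our arms are almost constant, but take a *low* value with a tiny probability $p$. An agent will try one special arm, the *gate*, only if she believes that many better arms have been found low. We make it hard to tell how likely the gate can be to get pulled.

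Finding $r$ given arms low has probability at most $p^r$. Think of the exponent as time, and of finding an arm low as a job of unit length. Incentives then impose three kinds of constraint.

1. *Release dates.* If arm $k$ can beat some competitor only on a very rare event, then $k$ can be recommended only rarely. Its job cannot start early.
2. *Precedence.* Suppose that the mean of an almost constant arm $k$ equals the low value of arm $i$. Then $k$ can be recommended at no cost against $i$ once $i$ has been found low, and almost never otherwise. A still rarer zero value of $i$ lifts this obstacle for later arms.
3. *Demands.* The gate's constraints force certain jobs to be done with prescribed probabilities, given that the gate is recommended.

Release dates limit the number of jobs in each final segment of the schedule. Demands force these limits to be met on average, and therefore almost always. Precedence links variables to clauses, so a schedule that meets every limit encodes a solution.

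Behind the gate we place valuable *prize* arms. The probability of exploring them can grow by a fixed factor per round, and no faster. An exponential gap in the probability of pulling the gate therefore becomes a long delay in reaching the prizes.

### 3.2 Construction

**Base arms.** Let $B=M+n$ and $J=M+2n+1$. The base arms lie on *levels* $0,\dots,J$. Each level $\ell\ge1$ has a *rank* $r_\ell$, and levels $1,\dots,J-1$ are grouped into *blocks* $1,\dots,B$.

- Level $0$ has $J$ *timers*, one for each level $1,\dots,J$.
- For $1\le b\le M$, block $b$ is level $b$ and has rank $2b-2$. It has four *clause arms* $(b,v)$, one for each $v\in C_b$.
- For a variable $v$, put $\ell(v)=M+2v$. Block $b=M+v$ has three *variable arms*. The *anchor* and the *filler* of $v$ form level $\ell(v)-1$, of rank $2b-2$. The *check* of $v$ forms level $\ell(v)$, of rank $2b-1$.
- Level $J$ consists of the *gate* and has rank $2B$.

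There are $g=5B+2$ base arms. Number them in order of level, so that the gate is arm $g$.

Let $L\ge g^4$ be a multiple of $4$ that exceeds a sufficiently large absolute constant. Put $d_0=0$ and

$$\varepsilon=2^{-L},\qquad d_\ell=\varepsilon^{10(J+1-\ell)}\ \ (1\le \ell\le J+1),\qquad p=\varepsilon^{30}d_1 .$$

For $1\le\ell\le J$, put $P_\ell=p^{r_\ell}$ and $Q_\ell=P_\ell d_\ell$. Ranks increase strictly, so whenever $\ell\ge1$ and both sides are defined,

$$d_{\ell+1}=\varepsilon^{-10}d_\ell,\qquad P_{\ell+1}\le pP_\ell,\qquad Q_{\ell+1}\le\varepsilon^{30}Q_\ell. \tag{4}$$

A base arm $i$ takes its *low* value $1-\Delta_i$ with probability $\pi_i$, the value *zero* with probability $z_i$, and its *high* value otherwise. The high value is chosen so that an arm of level $\ell$ has mean exactly $1-d_\ell$.

| Arm $i$ | $\Delta_i$ | $\pi_i$ | $z_i$ |
|---|---|---|---|
| timer for level $\ell$ | $d_\ell/2$ | $1/2$ | $Q_\ell$ |
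| clause arm $(b,v)$ | $d_{\ell(v)}$ | $p$ | $\varepsilon^4Q_{\ell(v)}/P_b$ |
| anchor | $(1+\varepsilon)d_J$ | $p$ | $\varepsilon^4Q_J$ |
| filler or check | $2(1+\varepsilon)d_J$ | $p$ | $\varepsilon^4Q_J$ |
| gate | no low value | $0$ | $\prod_{j<g}z_j$ |

The low value of $(b,v)$ equals the mean of the check of $v$. We call these two arms *tied*.

**Prize arms.** Let $N\ge1$ and $2\le H\le L$ be integers. There are $N$ prize arms. Each equals $H$ with probability $q=3/(4H)$ and $0$ otherwise, so its mean is $3/4$.

**Horizon.** Put

$$x=\varepsilon^2P_Jz_g,\qquad\lambda=4-3/H.$$

Let $t^*$ be the least integer with $\lambda^{t^*}x\ge1$, and let $T=t^*+L/4$.

**Observation 3.**

(a) *The mean of a base arm is at least its low value and at most its high value. Except for timers, the high value exceeds the mean by at most $p$. All nonzero values of base arms lie in $[1-\varepsilon,1+\varepsilon]$.*

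(b) *We have $x\ge2^{-2g^3L}$ and $T\le3g^3L\le L^2$. The instance can be computed in time polynomial in $L$ and $N$.*

*Proof.* (a) For an arm $i$ of level $\ell$ other than the gate, the table gives $d_\ell<\Delta_i\le3\varepsilon^{10}$. The high value exceeds the mean by

$$\frac{\pi_i(\Delta_i-d_\ell)+z_i\mu_i}{1-\pi_i-z_i}.$$

For a timer this is at most $3\varepsilon^{10}$. For every other base arm $z_i\le\varepsilon p$, so it is at most $p$.

(b) The number $\varepsilon^2P_J$ and each $z_i$ with $i<g$ are at least

$$\varepsilon^4Q_J=\varepsilon^{14+2B(10J+30)}\ge\varepsilon^{2g^2},$$

where we used $J\le2B$ and $B\ge5$. Hence $x\ge\varepsilon^{2g^3}$. Since $\lambda\ge2$, we get $t^*\le2g^3L$. Every number in the instance has $O(g^3L)$ bits. ∎

## 4 Analysis

This section proves the following theorem.

**Theorem 1 (Main Result).** *Fix $\delta\in(0,1)$. It is NP-hard to approximate the second-best welfare of MMAB within a factor $(m+T)^{1-\delta}$. This holds even if $T$ is given in unary and the arms are independent, with rewards in $[0,1]$ and at most three values each. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm acts as a BIC policy with this approximation ratio on all such instances.*

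We first establish a gap in the probability of pulling the gate, and then convert it into a gap in welfare.

**Theorem 2.** *If the formula has no solution, every BIC policy satisfies $\Pr[a^t=g]<\varepsilon^3P_J$ in each round $t\le L^2$.*

Until this is proved, fix a BIC policy and consider only rounds $t\le L^2$. Write $a\lesssim b$ for $a\le2^{O(g)}L^{O(1)}b$, with absolute implied constants. Since $g\le L^{1/4}$, a quantity that is $\lesssim\varepsilon$ tends to zero as $L$ grows, uniformly over formulas.

**Lemma 1 (Release dates).** *If arm $k$ has level $\ell\ge1$, then $\Pr[a^t=k]\le4P_\ell$.*

*Proof.* Let $i$ be the timer for level $\ell$. We have $Y^t_k\le1-d_\ell+p$. We also have $Y^t_i\ge1-d_\ell/2$ unless $R_i=0$. Therefore

$$Y^t_k-Y^t_i\le-d_\ell/4+\mathbf 1\{R_i=0\}.$$

By (2), $(d_\ell/4)\Pr[a^t=k]\le z_i=P_\ell d_\ell$. ∎

**Lemma 2 (Precedence).** *Let $k$ be the check of $v$, and let $i=(b,v)$. Let $O_t$ be the event that $a^t=k$ and $i$ has not been found low before round $t$. Then $\Pr[O_t]\lesssim\varepsilon^4P_{\ell(v)}$.*

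*Proof.* Write $\ell=\ell(v)$. Before round $t$, either $i$ has been found low and $Y_i^t=1-d_\ell$, or it has been found zero, or $Y_i^t\ge1-d_b\ge1-d_\ell/2$. In all three cases,

$$Y^t_k-Y^t_i\le p-\frac{d_\ell}2\,\mathbf 1\{i\text{ not found low}\}+\mathbf 1\{i\text{ found zero}\}.$$

By Lemma 1 and Observation 2, arm $i$ is found zero with probability at most $4L^2P_bz_i=4L^2\varepsilon^4P_\ell d_\ell$. Now (2) and Lemma 1 give

$$\frac{d_\ell}2\Pr[O_t]\le4pP_\ell+4L^2\varepsilon^4P_\ell d_\ell .$$

The claim follows because $p\le\varepsilon^{30}d_\ell$. ∎

*Proof of Theorem 2.* Let $E$ be the event $a^t=g$, and suppose that $\Pr[E]\ge\varepsilon^3P_J$. In this proof, "found" refers to the rounds before $t$. Let $X$ be the random set of variables whose checks are found low. We show that $X$ is a solution with positive probability.

*Step 1: Demands.* Let $i$ be a variable arm. Its level is at most $J-1$, so

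$$Y^t_g-Y^t_i\le p-d_J+d_{J-1}+\Delta_i\mathbf 1\{i\text{ found low}\}+\mathbf 1\{R_i=0\}.$$

Also $\Pr[R_i=0\mid E]\le\varepsilon^4Q_J/\Pr[E]\le\varepsilon d_J$. Hence (2) gives

$$\Delta_i\Pr[i\text{ found low}\mid E]\ge(1-2\varepsilon)d_J.$$

So, given $E$, each anchor is found low with probability at least $1-3\varepsilon$. Each filler and each check is found low with probability at least $(1-3\varepsilon)/2$.

For $b>M$, let $\nu_b$ be the number of arms of block $b$ that are found low. For $b\le M$, let $\nu_b=|X\cap C_b|$. In both cases $\mathbb E[\nu_b\mid E]\ge2-6\varepsilon$. Define the *deficits*

$$e_b=\sum_{b'=b}^B(2-\nu_{b'}).$$

These are integers with $e_b\ge-2B$ and $\mathbb E[e_b\mid E]\le6B\varepsilon$. Consequently,

$$\Pr[e_b\ne0\mid E]\le6B\varepsilon+(2B+1)\Pr[e_b<0\mid E]. \tag{5}$$

*Step 2: Capacities.* Let $V$ be the event that, for some $b$, more than $2(B-b+1)$ arms of blocks $b,\dots,B$ are found low.

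Fix $b$ and a set $S$ of $2(B-b+1)+1$ arms of these blocks. Their levels have rank at least $2b-2$. By Lemma 1, the probability that some arm of $S$ is pulled is $\lesssim p^{2b-2}$. By Observation 2, the probability that all are found low is

$$\lesssim p^{2b-2+|S|}=pP_J.$$

A union bound over $b$ and $S$ gives $\Pr[V\mid E]\lesssim p/\varepsilon^3\le\varepsilon$.

Outside $V$ we have $e_b\ge0$ for all $b>M$. By (5), all these deficits vanish except with conditional probability $\lesssim\varepsilon$. In that case $\nu_b=2$ for every $b>M$.

*Step 3: Consistency.* Let $W$ be the event that for some $v\in X$, with $b=M+v$, both of the following hold:

- some clause arm tied to the check of $v$ is not found low;
- at least $2(B-b)$ arms of blocks $b+1,\dots,B$ are found low.

Fix $v$, its check $k$, a tied clause arm, and a set $S$ of $2(B-b)$ arms of the later blocks. We bound the probability that all of $S\cup\{k\}$ is found low while the clause arm is not.

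*Case 1: $k$ is the first arm of $S\cup\{k\}$ to be pulled.* The event of Lemma 2 then holds in the round of that pull. By that lemma and Observation 2, this case has probability

$$\lesssim\varepsilon^4p^{2b-1}\cdot p^{2(B-b)+1}=\varepsilon^4P_J.$$

*Case 2: an arm of $S$ is pulled first.* Its level has rank at least $2b$. By Lemma 1 and Observation 2, this case has probability

$$\lesssim p^{2b}\cdot p^{2(B-b)+1}=pP_J.$$

A union bound gives $\Pr[W\mid E]\lesssim\varepsilon$.

*Step 4: Clauses.* Suppose that neither $V$ nor $W$ occurs, and that $\nu_b=2$ for all $b>M$. By Steps 2 and 3, this fails with conditional probability $\lesssim\varepsilon$.

Since $W$ does not occur, every clause arm $(b,v)$ with $v\in X$ is found low. So every block $b$ has at least $\nu_b$ arms found low. Since $V$ does not occur, $e_b\ge0$ for every $b$, now including $b\le M$.

A second application of (5) shows that all deficits vanish, except with conditional probability $\lesssim\varepsilon$. For large $L$ this probability is below $1$. When all deficits vanish, $|X\cap C_b|=2$ for every clause, so $X$ is a solution. ∎

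When a solution exists, the principal can pull the gate far more often. The next theorem also provides the event from which exploration of the prizes will start.

**Theorem 3.** *If the formula has a solution, there is a scripted policy for rounds $1,\dots,g$ that satisfies (3), schedules only base arms, and pulls the gate with probability at least $2\varepsilon^2P_J$. Its record determines an event $Z$ with $\Pr[Z]=3x$ and $\mathbb E[R_i\mid Z]<3/4$ for every base arm $i$.*

*Proof.* A *thread* is an increasing list of base arms, with a target value for each arm except possibly the last, together with a *weight*. The policy selects at most one thread, choosing each with probability equal to its weight. In round $k$ it schedules arm $k$ if the selected thread contains $k$ and has met all its earlier targets. The *mass* of a thread at $k$ is the probability that it is selected and schedules $k$.

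Let $X$ be a solution. We use three kinds of thread.

*Main threads.* There is one for each $X'\in\{X,[n]\setminus X\}$, of weight $\varepsilon^2$. It targets the low values of

- the clause arms $(b,v)$ with $v\in X'$,
- all anchors,
- the checks of variables in $X'$, and the fillers of the other variables.

Finally, it targets the zero value of the gate. It has exactly two targets in each block. Its mass at an arm of level $\ell$ is therefore at most $\varepsilon^2P_\ell$, with equality at the gate.

*The zero thread.* It has weight $\varepsilon^2P_J$ and targets the zero values of arms $1,\dots,g-1$.

*Subsidy threads.* Let $k$ have level $\ell\ge1$ and let $i$ have a lower level. Unless $k$ is the gate and $i$ is a variable arm, we include a thread consisting of the two arms $i,k$.

If $\Delta_i>d_\ell$, it targets the low value of $i$, and we put $\Delta=\Delta_i$. Otherwise it targets the zero value of $i$, and we put $\Delta=1$. By the table, $\Delta\ge d_{\ell+1}/2$ in both cases. There is no target for $k$. The weight is chosen so that the mass at $k$ is $\beta/\Delta$, where

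$$\beta=\begin{cases}\varepsilon^6Q_\ell&\text{if $i$ and $k$ are tied,}\\ \varepsilon Q_\ell&\text{otherwise.}\end{cases}$$

By (4), this mass is at most $2\varepsilon^{11}P_\ell$. The weight, which is also the mass at $i$, is bounded as follows.

| Arm $i$ and its target | Weight |
|---|---|
| timer for level $\ell'>\ell$, low | at most $4\varepsilon^{11}$ |
| timer for level $\ell'\le\ell$, zero | $\varepsilon Q_\ell/Q_{\ell'}\le\varepsilon$ |
| arm of level $j\ge1$, low | at most $2\varepsilon^{11}P_\ell/p\le2\varepsilon^{11}P_j$ |
| clause arm $(b,v)$ with $\ell(v)=\ell$, zero | $\varepsilon^2P_b$ |
| clause arm $(b,v)$ with $\ell(v)<\ell$, zero | $\varepsilon^{-3}P_bQ_\ell/Q_{\ell(v)}\le\varepsilon^{27}P_b$ |

There are at most $g^2$ threads, each of weight at most $\varepsilon$, so the policy is well defined. We have also shown two facts about an arm of level $\ell\ge1$:

- Every main or subsidy thread has mass at most $\varepsilon^2P_\ell$ there.
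- If the arm is a check or the gate, every subsidy thread has mass at most $2\varepsilon^{11}P_\ell$ there.

We now verify (3) in round $k$, for arm $k$ of level $\ell$ against an arm $i$. The zero thread contributes nonnegatively, since it has found all earlier arms zero and all later arms have mean at most $\mu_k$.

Whenever any thread schedules $k$, the conditional mean of $k$ given the record is $1-d_\ell$. That of $i$ is at most $\mu_i$, because all targets are low or zero. This settles the constraint if $\mu_i\le\mu_k$.

Otherwise $i$ is a base arm of lower level. Since $\mu_i\le1$, each thread contributes at least $-d_\ell$ times its mass. The subsidy thread for $i,k$, if it exists, contributes $(\beta/\Delta)(\Delta-d_\ell)\ge\beta/2$.

*Case 1: $i$ and $k$ are tied.* A main thread that schedules $k$ has found $i$ low, so it contributes exactly zero. The total is at least

$$\varepsilon^6Q_\ell/2-2g^2\varepsilon^{11}Q_\ell\ge0.$$

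*Case 2: $k$ is the gate and $i$ is a variable arm.* If $i$ is an anchor, both main threads have found it low. Together they contribute $2\varepsilon^2P_J(\Delta_i-d_J)=2\varepsilon^3Q_J$. If $i$ is a filler or a check, exactly one of them has found it low. Together they contribute at least $\varepsilon^2P_J(\Delta_i-2d_J)=2\varepsilon^3Q_J$. The total is at least

$$2\varepsilon^3Q_J-2g^2\varepsilon^{11}Q_J\ge0.$$

*Case 3: all other pairs.* The total is at least

$$\varepsilon Q_\ell/2-g^2\varepsilon^2Q_\ell\ge0.$$

Finally, let $Z$ be the event that a main thread or the zero thread is selected and meets all its targets. Each of these three disjoint possibilities has probability $\varepsilon^2P_Jz_g=x$. Every base arm is zero in at least one of them. Hence $\mathbb E[R_i\mid Z]\le\frac23(1+\varepsilon)<\frac34$. ∎

We now turn probability into time. Define

$$\lambda_-=1+\frac{q(H-1-\varepsilon)}{1/4+\varepsilon},\qquad\lambda_+=1+\frac{q(H-1+\varepsilon)}{1/4-\varepsilon}.$$

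Both differ from $\lambda=1+4q(H-1)$ by $O(\varepsilon)$. Therefore

$$\lambda^u/2\le\lambda_-^u\le\lambda_+^u\le2\lambda^u\qquad\text{for }0\le u\le L^2. \tag{6}$$

**Lemma 3.** *If the formula has a solution, there is a BIC policy whose expected reward in round $g+t^*+j$ is at least $H\big(1-(1-q)^{\min\{j,N\}}\big)$, for every $j\ge1$.*

*Proof.* Run the policy of Theorem 3 for $g$ rounds, and then choose an integer delay $D$. On $Z$, set $D=0$. Outside $Z$, draw $D\ge1$ with fresh randomness so that, overall,

$$\Pr[D\le u]=G_u:=\min\{1,\,3x\lambda_-^u\}.$$

The delay is independent of the prize arms, and $D\le t^*$ by (6).

From round $g+D+1$ on, schedule the prize arms in order, one per round. As soon as one has value $H$, schedule it forever. If all are zero, schedule nothing further. This gives the stated reward.

It remains to check (3) for the $j$-th prize arm, which can be scheduled only in rounds $g+u+j$ with $u\ge0$. Whenever it is scheduled, its conditional mean is at least $3/4$, and those of the other prize arms are at most $3/4$. So consider a base arm as the competitor.

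If $u=0$, the arm is scheduled exactly when $Z$ holds and the earlier prize arms are zero. The constraint follows from Theorem 3 and independence.

If $u\ge1$, and the earlier prize arms are zero, the arm is explored when $D=u$. It is exploited when $D<u$ and its value is $H$. Base rewards are at most $1+\varepsilon$, so the left side of (3) is at least

$$(1-q)^{j-1}\Big[G_{u-1}\,q(H-1-\varepsilon)-(G_u-G_{u-1})\big(\tfrac14+\varepsilon\big)\Big].$$

This is nonnegative because $G_u\le\lambda_-G_{u-1}$. ∎

**Lemma 4.** *If the formula has no solution, every BIC policy has expected reward at most $1+\varepsilon^{1/4}$ in each round $t\le T$.*

*Proof.* Let $\sigma$ be the probability that the gate is found zero within $T$ rounds. By Theorem 2 and Observation 2,

$$\sigma\le T\varepsilon^3P_Jz_g\le L^2\varepsilon x.$$

Let $y_t$ be the expected number of distinct prize arms pulled in rounds $1,\dots,t$. A new prize arm is pulled in round $t$ with probability $y_t-y_{t-1}$. A prize arm already known to have value $H$ is pulled with probability at most $qy_{t-1}$.

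We have $Y^t_g\ge1-\varepsilon-\mathbf 1\{\text{the gate is found zero}\}$. Sum the constraints (2) of all prize arms against the gate, and drop the negative terms that come from prize arms known to be zero. This gives

$$0\le-\big(\tfrac14-\varepsilon\big)(y_t-y_{t-1})+q(H-1+\varepsilon)\,y_{t-1}+\sigma .$$

Thus $y_t\le\lambda_+y_{t-1}+5\sigma$, with $y_0=0$. By (6), $y_T\le5\sigma\lambda_+^T\le10\sigma\lambda^T$.

Since $\lambda<4$, the definition of $T$ gives $\lambda^T\le(4/x)\,\varepsilon^{-1/2}$. Hence $y_T\le40L^2\varepsilon^{1/2}$. The expected reward in any round $t\le T$ is at most $1+\varepsilon+Hy_T\le1+\varepsilon^{1/4}$. ∎

*Proof of Theorem 1.* Let $c\ge10/\delta$ be a sufficiently large integer constant, and set

$$H=N=g^c,\qquad L=100g^c.$$

By Observation 3, the reduction runs in polynomial time and $T$ is polynomially bounded.

If the formula has a solution, apply Lemma 3. Each round from $g+t^*+H$ to $T$ yields at least $H(1-e^{-3/4})\ge H/2$. There are at least $L/5$ such rounds, so the second-best welfare is at least $HL/10$.

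If the formula has no solution, Lemma 4 bounds the second-best welfare by $T(1+\varepsilon^{1/4})\le4g^3L$.

The ratio of these two bounds is $g^{c-3}/40$. Since $m+T\le302g^{c+3}$ and $g\ge27$, the ratio exceeds $2(m+T)^{1-\delta}$. Dividing all rewards by $H$ puts them in $[0,1]$, and changes neither the incentives nor the ratio. This proves the first claim.

Now suppose that a randomized polynomial-time algorithm acts as a BIC policy with ratio $(m+T)^{1-\delta}$. In the unscaled units, its welfare is at least $8g^3L$ if a solution exists, and at most $4g^3L$ otherwise. We can simulate it by drawing the rewards ourselves. Its total reward lies in $[0,HT]$, so polynomially many runs distinguish the two cases with high probability. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 5 Unlimited Horizons

The problem remains hard when the agents never stop arriving. We consider two objectives:

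- The *discounted welfare* is $\sum_{t\ge1}\gamma^{t-1}\mathbb E[R_{a^t}]$, where $\gamma<1$ is part of the input.
- The *total regret* is $\sum_{t\ge1}\mathbb E[\max_iR_i-R_{a^t}]$. This is the quantity that [12] bounds by a constant when all arms can be explored.

**Theorem 4.** *Fix $\delta\in(0,1)$. For each of these objectives, it is NP-hard to approximate the optimal value over BIC policies within a factor $1+m^{-\delta}$, or within an additive error $m^{1-\delta}$. This holds for independent arms with rewards in $[0,1]$ and at most three values each. In particular, neither objective has a fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Use the construction with $H=2$, $L=100g^c$ and $N=6g^3L$, and put $t_0=g+t^*$. Here $q=3/8$. The event $A$ that all prize arms are zero has probability

$$\rho=(5/8)^N\le2^{-3g^3L}.$$

Call $2-\mathbb E[R_{a^t}]\ge0$ the *loss* in round $t$. If there is no solution, Lemma 4 shows that the loss is at least $1-\varepsilon^{1/4}$ in every round up to $T$. If there is a solution, the policy of Lemma 3 has loss at most $2-\mu_1=1$ in every round, and at most $2(5/8)^{\min\{j,N\}}$ in round $t_0+j$.

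*Discounted welfare.* Take $\gamma=1-1/T$, so that the welfare is $2T$ minus the discounted loss. With a solution, the optimal discounted loss is at most $\sum_{t\le t_0}\gamma^{t-1}+4$. Without one, it is at least $\sum_{t\le T}\gamma^{t-1}-1$. Since $\gamma^{T-1}\ge1/e$, these thresholds differ by at least

$$(L/4-g)/e-5\ge L/12.$$

*Total regret.* We have $\mathbb E[\max_iR_i]\ge2-2\rho$. So without a solution, the total regret is at least $T-1$.

With a solution, follow the policy of Lemma 3 through round $t_0+N$. Its regret so far is at most $t_0+4$, and it now knows whether $A$ holds. Outside $A$, it goes on recommending an arm of value $2$, which is a best arm.

On $A$, we start a new scripted policy on the base arms, with an empty record. It uses hidden exploration [10] in phases of fixed length, as in [12]. Phase $k=1,\dots,g$ lasts $2/z_g$ rounds. Arm $k$ is scheduled in one uniformly random round of its phase. If arms $1,\dots,k-1$ are all zero, which has probability at least $z_g$, it is scheduled in every round of the phase.

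The event that $k$ is scheduled in a given round is independent of $R_k,\dots,R_g$. So (3) holds against later base arms. Against an earlier base arm, its left side is at least

$$z_g(1-\varepsilon)-\frac{z_g}2(1+\varepsilon)\ge0.$$

The event $A$ is independent of the base arms, and on $A$ all prize arms are zero. The combined policy is therefore BIC.

After the last phase every arm is known, and there is no further regret. The phases add at most $2\rho\cdot2g/z_g\le1$, because $z_g\ge x\ge2^{-2g^3L}$. The total regret is thus at most $t_0+5$. Again the two thresholds differ by at least $L/12$.

For both objectives the thresholds are at most $2T\le6g^3L$, so their ratio is at least $1+1/(72g^3)$. After halving the rewards, their difference is at least $L/24$. Since $g^c\le m\le700g^{c+3}$, both claims follow when $c$ is a large enough constant depending on $\delta$. ∎

## 6 Future Work

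The large factor in Theorem 1 uses a finite horizon. For total regret, Theorem 4 leaves room for a constant-factor approximation, or even for an approximation scheme that is not fully polynomial. It would be interesting to find either.

Our instances use exponentially small probabilities and exponentially small differences between means. We do not know whether the problem stays hard when all numbers are given in unary, or when agents tolerate an inverse-polynomial expected loss conditional on their recommendation. The case of general two-point distributions also remains open.
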